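# The Power and the Limits of Redundant Cuts in Outer Approximation Algorithms for Multiple Objective Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outer approximation algorithms for a linear program with $p$ objectives cut a simplex down to a polytope $Y$ in outcome space, one inequality at a time, and compute the vertices of every intermediate polytope. The cuts need not define facets of $Y$, but the known lower bounds on the number of intermediate vertices assume that they do. We ask how few vertices suffice when any valid inequality may be used. Let $N$ be the total number of vertices and facets of $Y$, and let $p\geqslant 12$ be a multiple of 3. We construct problems on which every sequence of valid cuts generates $\Omega(N^{(p-3)/6})$ vertices for fixed $p$, and $N^{\Omega(\log N)}$ vertices when $p$ is allowed to grow. Both exponents are best possible up to a constant factor. Thus no rule for choosing cuts makes such an algorithm output-polynomial when $p$ is part of the input. Redundant cuts can nevertheless give large savings. On a second family of problems, for fixed $p$, every sequence of facet cuts from the standard initial simplex generates $\Omega(N^{p/3-1})$ vertices, while a suitable sequence of supporting cuts generates $O(N^5)$.

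**Key words:** Double description method, Multiple objective linear programming, Outer approximation, Output-sensitive complexity, Redundant inequalities

## 1. Introduction and motivation

Let $X$ be a nonempty polytope and let $C$ be a matrix with $p\geqslant 2$ rows. We consider the multiple objective linear programming problem

$$\text{(MOLP)}\qquad \text{VMAX}:\ Cx,\quad \text{s.t. } x\in X.$$

Benson [1] proposed to solve this problem in outcome space. He fixes a point $\hat y$ strictly below every outcome and computes the polytope

$$Y=\{y\in\Re^p \mid \hat y\leqslant y\leqslant Cx \text{ for some } x\in X\},\tag{1}$$

whose vertices $y>\hat y$ are the efficient extreme outcomes. His algorithm begins with a simplex $S^0\supseteq Y$. In iteration $k$, it joins a vertex of $S^k$ outside $Y$ to an interior point of $Y$. It cuts $S^k$ with a hyperplane that supports $Y$ where this segment enters $Y$, and it computes the vertices of the resulting polytope $S^{k+1}$. Later variants change the initial set, the way of finding cuts, or the space in which the cuts are made; see, e.g., [2–5].

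The attraction of this approach is that $Y$ is often small. The algorithm, however, pays for the vertices of all of the polytopes $S^k$, and these can far outnumber the vertices of $Y$. Two lines of work bear on this cost.

The first concerns the choice of cuts. Benson allows any optimal solution of a certain dual linear program to define the cut. A cut may therefore be *redundant*, by which we mean that it does not define a facet of $Y$. Redundant cuts add iterations, and methods have been devised to avoid them. Csirmaz [5] obtains the least possible number of iterations in this way. Bökler and Mutzel [6] obtain, for the dual algorithm, running times that are polynomial in the sizes of the input and the output when $p$ is fixed.

The second concerns the order of the cuts. Avis, Bremner and Seidel [7] showed that common ways of ordering the facets of a polytope can produce very large intermediate polytopes. Bremner [8] found polytopes for which every order does so, with an exponent of order $\sqrt p$. There are analogous results for every order of the edges in Berge multiplication of hypergraphs, due to Takata [9] and, recently, Elbassioni [10].

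These lower bounds allow only the members of an irredundant description to be inserted. The arguments of [8, 10] show that deleting any one member creates many new vertices or transversals, so that the last step is always expensive. Such an argument fails once redundant cuts are allowed, since an algorithm can insert a slightly weakened copy of a facet before the facet itself. This suggests a question that, to our knowledge, has not been asked. If any valid cuts may be used, even cuts chosen with full knowledge of $Y$, can the intermediate polytopes always be kept small? If not, do redundant cuts ever help substantially?

In this article, we answer the first question in the negative and the second in the affirmative. Let $N$ be the total number of vertices and facets of $Y$, and let $p\geqslant12$ be a multiple of 3. We give problems on which every sequence of valid cuts, made one at a time, generates $\Omega(N^{(p-3)/6})$ vertices for fixed $p$. This removes the restriction to facets from Bremner's theorem and raises the order of its exponent from $\sqrt p$ to $p$, which is the correct order. When $p$ may grow, the least number of vertices that must be generated is $N^{\Theta(\log N)}$ in the worst case. By changing one parameter of the construction, we obtain problems on which facet cuts from Benson's simplex generate $N^{\Omega(\log N)}$ vertices in every order, while suitable supporting cuts generate only $N^{O(1)}$. Hence the first result cannot be deduced from bounds for facet cuts.

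As in [7, 8], our examples are assembled from polygons in independent planes. The lower bound for arbitrary cuts rests on a different argument, which follows the faces of $Y$ of intermediate dimension. Section 2 gives definitions and constructs the problems. Section 3 proves the lower bound for arbitrary cuts, Section 4 proves the savings from redundant cuts, and Section 5 contains conclusions.

## 2. Theoretical prerequisites

We write $V(S)$ for the vertex set of a polytope $S$, $\operatorname{ri}S$ for its relative interior, $\operatorname{aff}S$ for its affine hull, and $e$ for the vector of ones. An inequality is *tight* at a point when it holds there as an equation.

A *run* for a $p$-dimensional polytope $Y\subset\Re^p$ is a sequence $S^0\supseteq S^1\supseteq\cdots\supseteq S^K=Y$ in which $S^0$ is a simplex and each $S^{k+1}$ is the intersection of $S^k$ with a closed halfspace containing $Y$. Let $H_k$ be the hyperplane bounding this halfspace. The cut is *supporting* when $H_k$ meets $Y$, and it is a *facet cut* when $H_k\cap Y$ is a facet of $Y$. By Theorem 3.1 of [1], every execution of Benson's algorithm is a run of supporting cuts from the *standard simplex*

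$$S^0=\{y\mid y\geqslant\hat y,\ \langle e,y\rangle\leqslant\beta\},\qquad \beta=\max_{y\in Y}\langle e,y\rangle .$$

Let $V_k^-$ be the set of vertices of $S^k$ removed by cut $k$, and let $V_k^+$ be the set of vertices strictly on the other side of $H_k$. We measure a run by

$$U=\Big|\bigcup_{k=0}^K V(S^k)\Big|,\qquad T=\sum_{k=0}^{K-1}|V_k^+|\,|V_k^-| .$$

Thus $U$ is the number of distinct vertices generated, and $T$ is the number of pairs tested for adjacency by the usual double description update [5, 11]. A vertex that has been removed never returns, so no pair is counted twice and

$$T\leqslant U^2.\tag{2}$$

The following upper bound is a consequence of known results.

PROPOSITION 2.1. *Every polytope $Y$ of the form (1) has a run of facet cuts from the standard simplex with $U\leqslant 2N^{\lfloor p/2\rfloor+1}$. Moreover, $N\geqslant2^p$, so that this bound is $N^{O(\log N)}$.*

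*Proof.* Insert the facets of $Y$ in any order. This gives at most $N$ polytopes, each with at most $N$ facets. By the Upper Bound Theorem [12], each has at most $2N^{\lfloor p/2\rfloor}$ vertices. Burton and Ozlen [2] show that $Y$ has at least $2^p-1$ vertices that are not efficient, whence $N\geqslant 2^p$. □

It will be convenient to construct a polytope first and to put it in the form (1) afterwards. We do so by a projective map, in the spirit of [2]. For an affine function $\phi(v)=b-\langle a,v\rangle$ on $\Re^p$, let

$$\tilde\phi(y)=b(\langle e,u\rangle-1)-\langle a,u\rangle,\qquad\text{where } u=3e-y .$$

The map $\phi\mapsto\tilde\phi$ is linear. For $\langle e,v\rangle>1$, let $\pi(v)=3e-v/(\langle e,v\rangle-1)$. Then

$$\tilde\phi(\pi(v))=\frac{\phi(v)}{\langle e,v\rangle-1}.\tag{3}$$

Call $\phi$ *admissible* when $b>0$ and $|a_i|\leqslant b/2$ for all $i$. Convex combinations of admissible functions are admissible. For a finite set $\mathcal A$ of admissible functions, let

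$$P(\mathcal A)=\{v\geqslant0\mid \phi(v)\geqslant0\ \ \forall\phi\in\mathcal A\},\qquad Y(\mathcal A)=\{y\mid 0\leqslant y\leqslant3e,\ \tilde\phi(y)\geqslant0\ \ \forall\phi\in\mathcal A\}.$$

We use the same name for an inequality $\phi\geqslant0$ and its transform $\tilde\phi\geqslant0$.

PROPOSITION 2.2. *Assume that $P=P(\mathcal A)$ is bounded.*

(i) *If $v\geqslant0$ and some admissible function vanishes at $v$, then $\pi(v)$ is defined and $e\leqslant\pi(v)\leqslant3e$.*

(ii) *The vertices of $Y(\mathcal A)$ are the points $\pi(v)$, $v\in V(P)\setminus\{0\}$, and the $2^p-1$ vertices of $[0,3]^p$ other than $3e$.*

(iii) *Let $X=\{x\geqslant0\mid\sum_i x_i=1\}$, and let the columns of $C$ be the points $\pi(v)$, $v\in V(P)\setminus\{0\}$. Then $Y(\mathcal A)$ is the polytope (1) with $\hat y=0$.*

*Proof.* In (i), $b=\langle a,v\rangle\leqslant b\langle e,v\rangle/2$. Hence $\langle e,v\rangle\geqslant2$, and $u=3e-\pi(v)$ satisfies $u\geqslant0$ and $\langle e,u\rangle\leqslant2$. This proves (i).

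The inequality $\tilde\phi\geqslant0$ reads $\langle e-a/b,u\rangle\geqslant1$, and its coefficients lie in $[1/2,3/2]$. Let $B$ be the set of $u\geqslant0$ that satisfy all of these inequalities. Since $P$ is bounded, every nonzero $u\geqslant0$ has $\langle a,u\rangle>0$ for some $\phi\in\mathcal A$. Therefore $\langle e,u\rangle>1$ on $B$. By (3), $\pi$ is a projective bijection from $\{v\in P\mid\langle e,v\rangle>1\}$ onto $3e-B$. Some $\phi\in\mathcal A$ vanishes at each nonzero vertex of $P$. By (i), the vertices of $3e-B$ are thus the points $\pi(v)$, $v\in V(P)\setminus\{0\}$, and all of them are at least $e$. Since $B$ has recession cone $\Re^p_+$ and $Y(\mathcal A)=(3e-B)\cap\Re^p_+$, (iii) follows.

If some $\tilde\phi$ vanishes at $y\in Y(\mathcal A)$, then $\langle e,u\rangle\leqslant2$, so $y>0$. Such a point is a vertex of $Y(\mathcal A)$ exactly when it is a vertex of $3e-B$. Any other vertex of $Y(\mathcal A)$ is a vertex of the cube. The vertices of the cube other than $3e$ have $\langle e,u\rangle\geqslant3$ and so belong to $Y(\mathcal A)$, while $3e$ does not. This proves (ii). □

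We now define our problems. Let $r\geqslant4$ and $n\geqslant r$ be integers, and set

$$p=3r,\qquad \alpha\in\Big\{0,\frac1{16n}\Big\},\qquad \omega=2n\alpha\in\Big\{0,\frac18\Big\}.$$

For $j=1,\dots,r$, *block* $j$ consists of a scalar $s_j$ and a pair $\xi_j=(w_j,z_j)$. The coordinates of $v\in\Re^p$ are the numbers $s_j$ and $nz_j\pm w_j/2$. Thus $v\geqslant0$ means that each $s_j\geqslant0$ and that each $\xi_j$ lies in the wedge

$$W=\{(w,z)\mid |w|\leqslant2nz\}.$$

For each integer $t$ with $|t|\leqslant n$, let

$$\ell_t(w,z)=tw-t^2z-\alpha|t|(2n-|t|).$$

Let $P_\alpha$ be defined by $v\geqslant0$, $\sum_jz_j\leqslant1$, and the inequalities

$$I(j,t,\epsilon):\qquad s_j+\ell_t(\xi_j)+\sum_{i\ne j}\epsilon_iw_i\leqslant2n^2,$$

for all $j$, all $t$, and all choices of signs $\epsilon_i=\pm1$, $i\neq j$. In terms of $v$, each coefficient of $I(j,t,\epsilon)$ is at most $3n/2$ in absolute value, and the right-hand side is at least $2n^2$. These inequalities are therefore admissible, as is $\sum_jz_j\leqslant1$. Let $Y_\alpha$ be the corresponding polytope $Y(\mathcal A)$.

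Set $h=\max_t\ell_t$ and

$$D=\Big\{\xi\in W^r\ \Big|\ \sum_jz_j\leqslant1\Big\},\qquad g_j(\xi)=h(\xi_j)+\sum_{i\ne j}|w_i|.$$

On $W$ we have $0\leqslant h\leqslant n^2z$ and $|w|\leqslant n^2z$. Hence $0\leqslant g_j\leqslant n^2$ on $D$, and

$$P_\alpha=\{(s,\xi)\mid\xi\in D,\ 0\leqslant s_j\leqslant2n^2-g_j(\xi)\ \ \forall j\}.$$

The function $h$ is even in $w$, and $\ell_t\leqslant 0$ on $W$ wherever $tw\leqslant0$. For $t\geqslant0$,

$$\ell_t=t(w-\omega)-t^2(z-\alpha),\tag{4}$$

so that $\ell_t-\ell_{t-1}=(w-\omega)-(2t-1)(z-\alpha)$ for $t\geqslant1$. It follows that $h=0$ on the part of $W$ where $z\leqslant\alpha$, and that the pieces of $h$ on $W$ are separated by the rays

$$R_{\pm t}=\{(\pm(\omega+(2t-1)\lambda),\ \alpha+\lambda)\mid\lambda\geqslant0\},\qquad t=1,\dots,n.$$

These rays and the half-axis $w=0$ subdivide $W$. We call the relatively open faces of this subdivision *cells*. There are at most three cells of dimension 0, namely the origin and $(\pm\omega,\alpha)$. There are at most $2n+5$ cells of dimension 1, and $2n+2$ of dimension 2. The cell containing a point determines the sign of $w$, the set of $t$ for which $\ell_t=h$, and which inequalities of $W$ are tight. The two values of $\alpha$ differ in whether the rays $R_t$ start on the axis $w=0$ or at distance $1/8$ from it.

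PROPOSITION 2.3. *The polytope $Y_\alpha$ satisfies $n\leqslant N\leqslant16^rn$.*

*Proof.* Let $v$ be a vertex of $P_\alpha$, and let $\tau_j$ be the cell containing $\xi_j$. Each $s_j$ equals $0$ or $2n^2-g_j(\xi)$, and each $g_j$ is affine on $\tau=\prod_j\tau_j$. Therefore either $\dim\tau=0$, or $\dim\tau=1$ and $\sum_jz_j=1$. In both cases $\tau$ determines $\xi$. Thus

$$|V(P_\alpha)|\leqslant2^r\big(3^r+r3^{r-1}(2n+5)\big)\leqslant2rn6^r.$$

By Proposition 2.2,

$$N\leqslant2rn6^r+8^r+6r+1+r(2n+1)2^{r-1}\leqslant16^rn.$$

Taking $\xi_1\in R_t$ with $z_1=1$, $\xi_i=0$ for $i>1$, and $s_j=2n^2-g_j(\xi)$ for all $j$ gives a different vertex for each $t$. Hence $N\geqslant n$. □

The proof also shows that the vertices of $P_0$ are half-integral, with coordinates at most $2n^2$. The problem (MOLP) that yields $Y_0$ therefore has encoding length polynomial in $N$.

## 3. A lower bound for arbitrary cuts

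A run need not expose any particular low-dimensional face of $Y$ by a cut. It must, however, eventually reproduce the affine hull of every face. We examine the moment at which this happens.

Let $F$ be a nonempty face of $Y$, and let $S\supseteq Y$ be a polytope. Denote by $S[F]$ the smallest face of $S$ containing $F$. This is the unique face of $S$ whose relative interior contains $\operatorname{ri}F$. We say that $F$ is *settled* in $S$ when $\dim S[F]=\dim F$. In that case $S[F]=S\cap\operatorname{aff}F$.

PROPOSITION 3.1. *Suppose that, in some run, $F$ is settled in $S^{k+1}$ but not in $S^k$. Then $F\subseteq H_k$, and there are $y^+\in V_k^+$ and $y^-\in V_k^-$ such that the segment $[y^+,y^-]$ crosses $H_k$ at a point of $\operatorname{aff}F$.*

*Proof.* Choose $x\in\operatorname{ri}F$, and let $\Phi=S^k[F]$. Suppose that $x\notin H_k$ or that $\Phi\subseteq H_k$. Then $\Phi\cap S^{k+1}$ is a face of $S^{k+1}$ that has the same dimension as $\Phi$ and has $x$ in its relative interior. This would make $F$ unsettled in $S^{k+1}$.

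Hence $x\in H_k$ and $\Phi\not\subseteq H_k$. Since $F$ lies on one side of $H_k$, the first fact gives $F\subseteq H_k$. Since $x\in\operatorname{ri}\Phi$, the face $\Phi$ has vertices $y^+$ and $y^-$ strictly on opposite sides of $H_k$. Finally, $\Phi\cap H_k$ is a face of $S^{k+1}$ with $x$ in its relative interior. It therefore equals $S^{k+1}[F]$ and is contained in $\operatorname{aff}F$. □

The next result gives a configuration of faces that forces many different pairs $y^+,y^-$ to occur.

THEOREM 3.1. *Let $Y\subset\Re^p$ be a $p$-dimensional polytope, let $r$ satisfy $r<p$ and $p+1<2^r$, and let $\Theta$ be a set of $m$ positive integers. Suppose that $Y$ contains points $o$ and $q(j,t)$, $1\leqslant j\leqslant r$, $|t|\in\Theta$, with the following properties. Here $\mathbf t$ and $\mathbf t'$ range over the vectors of length $r$ with entries in $\Theta\cup(-\Theta)$.*

(a) *$F(\mathbf t)=\operatorname{conv}\{o,q(1,t_1),\dots,q(r,t_r)\}$ is an $r$-dimensional face of $Y$.*

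(b) *If a facet of $Y$ contains $F(\mathbf t)$ and $F(\mathbf t')$, then $t_j$ and $t_j'$ have the same sign for every $j$.*

(c) *$\operatorname{aff}F(\mathbf t)\cap\operatorname{aff}F(\mathbf t')$ is the affine hull of $o$ and those $q(j,t_j)$ for which $t_j=t_j'$.*

*Then every run for $Y$ has $T\geqslant m^{r-1}$.*

*Proof.* Fix a run and a vector $\theta\in\Theta^r$. Consider the $2^r$ faces $F(\mathbf t)$ with $|t_j|=\theta_j$ for all $j$. By (b), a hyperplane that has $Y$ on one side contains at most one of them. A face of dimension $r<p$ that is settled in $S^0$ lies in one of the $p+1$ facets of $S^0$. Since $p+1<2^r$, the faces under consideration are not all settled in $S^0$. They are all settled in $S^K=Y$.

We may therefore choose $k$ so that all of them are settled in $S^{k+1}$, while one of them, $F(\mathbf t)$, is not settled in $S^k$. By Proposition 3.1, $F(\mathbf t)\subseteq H_k$. None of the other $2^r-1$ faces can then lie in $H_k$. By Proposition 3.1 again, *all of the others are already settled in $S^k$*.

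Let $y^+$ and $y^-$ be given by Proposition 3.1 for $F(\mathbf t)$, and let $y^*$ be the point at which $[y^+,y^-]$ crosses $H_k$. In barycentric coordinates,

$$y^*=\lambda_0o+\sum_{j=1}^r\lambda_jq(j,t_j),\qquad\sum_{j=0}^r\lambda_j=1.$$

We claim that at most one of $\lambda_1,\dots,\lambda_r$ is zero. Let $\mathbf t^i$ be obtained from $\mathbf t$ by changing the sign of $t_i$. If $\lambda_i=0$, then $y^*\in S^k\cap\operatorname{aff}F(\mathbf t^i)$. This set is a face of $S^k$, because $F(\mathbf t^i)$ is settled in $S^k$. As $y^*$ is interior to the segment $[y^+,y^-]$, this face contains $y^+$. If $\lambda_i=\lambda_j=0$ for distinct $i,j\geqslant1$, we obtain from (c) that

$$y^+\in\operatorname{aff}F(\mathbf t^i)\cap\operatorname{aff}F(\mathbf t^j)\subseteq\operatorname{aff}F(\mathbf t)\subseteq H_k.$$

This contradicts $y^+\in V_k^+$ and proves the claim.

Assign the triple $(k,y^+,y^-)$ to $\theta$. Suppose that $\theta'$ is assigned the same triple, by way of the face $F(\mathbf t')$. The triple determines $y^*$, so $y^*\in\operatorname{aff}F(\mathbf t)\cap\operatorname{aff}F(\mathbf t')$. By (c) and the uniqueness of barycentric coordinates, $t_j'=t_j$ whenever $\lambda_j\ne0$. By the claim, at most $m$ vectors $\theta'$ are possible. The $m^r$ vectors in $\Theta^r$ thus give at least $m^{r-1}$ different triples, each of which is counted by $T$. □

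THEOREM 3.2. *Every run for $Y_0$, from any initial simplex and with any valid cuts, satisfies*

$$T\geqslant(n-1)^{r-1},\qquad U\geqslant(n-1)^{(r-1)/2}.$$

*Proof.* Let $\Theta=\{2,\dots,n\}$. Since $p=3r$ and $r\geqslant4$, we have $p+1<2^r$. We first verify (a)–(c) for $P_0$. For $\mathbf t$ as in Theorem 3.1, let

$$F(\mathbf t)=\{(s,\xi)\mid\xi\in D,\ \xi_j\in R_{t_j},\ s_j=2n^2-g_j(\xi)\ \ \forall j\}.$$

Let $\sigma_j$ be the sign of $t_j$. Then $F(\mathbf t)$ is the face of $P_0$ on which the $2r$ inequalities

$$I\big(j,t,(\sigma_i)_{i\ne j}\big),\qquad t\in\{t_j,\ t_j-\sigma_j\},\quad j=1,\dots,r,\tag{5}$$

are tight. Because $\alpha=0$, the rays $R_t$ start at the origin, and every $g_j$ is linear on $\prod_iR_{t_i}$. Hence $F(\mathbf t)$ is an $r$-simplex. One of its vertices, $o$, has $\xi=0$. The vertex $q(j,t_j)$ has $\xi_j\in R_{t_j}$, $z_j=1$, and $\xi_i=0$ for $i\ne j$. It depends only on $j$ and $t_j$. This proves (a).

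At a relative interior point of $F(\mathbf t)$, the inequalities (5) are the only tight ones in the description of $P_0$. Each of them determines $\sigma_i$ for $i\ne j$. It also determines $\sigma_j$, since $|t_j|\geqslant2$ implies that $t_j-\sigma_j$ has the sign of $t_j$. This proves (b).

Two different rays $R_t$ are linearly independent. The $\xi$-parts of the distinct vertices of $F(\mathbf t)$ and $F(\mathbf t')$, other than $o$, are therefore linearly independent. So the vertices of the two simplices together are affinely independent, which proves (c).

By Proposition 2.2(i), $\pi$ is defined on each $F(\mathbf t)$, and no inequality $y_i\geqslant0$ is tight on its image. The map $\pi$ preserves segments and affine independence, and by (3) it preserves tightness. Thus (a)–(c) hold for the images in $Y_0$. The result now follows from Theorem 3.1 and (2). □

COROLLARY 3.1. *For each fixed multiple $p\geqslant12$ of 3, there are problems (MOLP) with arbitrarily large $N$ on which every run has*

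$$U=\Omega\big(N^{(p-3)/6}\big),\qquad T=\Omega\big(N^{p/3-1}\big).$$

*When $p$ is not fixed, there are problems with arbitrarily large $N$ on which every run has $U=N^{\Omega(\log N)}$.*

*Proof.* For fixed $r$, Proposition 2.3 gives $N=\Theta(n)$. For the last statement, take $n=2^r+1$. Then $2^r\leqslant N\leqslant2^{6r}$ and $U\geqslant2^{r(r-1)/2}$. □

By Proposition 2.1, both exponents for $U$ are best possible up to a constant factor. Notice that the corollary applies to Benson's algorithm for every interior point, every rule for selecting vertices, and every choice among the dual optimal solutions.

REMARK 3.1. Discarding old cuts does not help. Suppose that $S^{k+1}$ may be any polytope containing the cut version of $S^k$. A face settled in $S^{k+1}$ is settled in every smaller polytope containing $Y$, so the proof of Theorem 3.1 still applies. The bound on $T$ is unchanged, and it gives $\sum_k|V(S^k)|\geqslant2(n-1)^{(r-1)/2}$.

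REMARK 3.2. Some variants [2, 4] cut a translate of $-\Re^p_+$ down to the unbounded set $Y^{\leqslant}=CX-\Re^p_+$. Homogenize these polyhedra, and slice the resulting cones with a hyperplane that meets every ray of the first one. This gives a run of polytopes for which (a)–(c) still hold. Theorem 3.2 therefore applies, with the $p$ extreme directions counted as vertices.

The same device covers inner approximation [3, 5]. Write $P_0=\{v\geqslant0\mid\langle a,v\rangle\leqslant1\ \forall a\in A\}$, and consider a problem whose outcome set is $\operatorname{conv}A$. The cone of inequalities valid for its set $Y^{\leqslant}$ is the cone over $P_0$. Enlarging an inner approximation $\operatorname{conv}\{y^0,\dots,y^k\}-\Re^p_+$ by an arbitrary point of $Y^{\leqslant}$ makes one valid cut in the corresponding cone. The extreme rays of that cone are the facets of the approximation and one trivial inequality. Every such sequence that starts from $y^0-\Re^p_+$ and ends at $Y^{\leqslant}$ thus generates at least $(n-1)^{(r-1)/2}-1$ facets.

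## 4. The savings from redundant cuts

Throughout this section, $\alpha=1/(16n)$ and $\omega=1/8$. A cut can now interact with the rays $R_t$ of many blocks at once only if it is deep. We show that some facet cut must be deep, whereas redundant cuts can all be made shallow.

On $P_\alpha$, the function $\langle e,v\rangle=\sum_js_j+2n\sum_jz_j$ has maximum $2rn^2+2n$, attained where all $w_j=0$. Hence the standard simplex for $Y_\alpha$ is defined by $y\geqslant0$ and the transform of

$$\sum_js_j+2n\sum_jz_j\leqslant2rn^2+2n.\tag{6}$$

The first proof follows Bremner's idea [8] of examining the inequality that is inserted last.

THEOREM 4.1. *Every run of facet cuts for $Y_\alpha$ from the standard simplex contains a polytope with at least $n^{r-1}$ vertices.*

*Proof.* Fix an inequality $I(j,t,\epsilon)$. Changing the sign of any one $w_i$ is a symmetry of $P_\alpha$, of $Y_\alpha$ and of $S^0$. We may thus assume that $t\geqslant0$ and that all $\epsilon_i=+1$. Let $\delta=\omega+\alpha$. For each $\theta=(\theta_i)_{i\ne j}$ with entries in $\{1,\dots,n\}$, define a point $v^\theta=(s,\xi)$ as follows. For $i\ne j$, let $\xi_i$ be the point of $R_{\theta_i}$ with $w_i=\delta$, so that $z_i\leqslant2\alpha$. Let

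$$\xi_j=\begin{cases}(\omega+t(1-2\alpha),\ 1/2)&\text{if }t>0,\\(0,\ 1/2)&\text{if }t=0.\end{cases}$$

Then $\xi\in D$. Finally, let

$$s_i=2n^2-g_i(\xi)\quad(i\ne j),\qquad s_j=2n^2-g_j(\xi)+2\delta.$$

For $t>0$ and $t'\geqslant0$, (4) gives $\ell_t(\xi_j)-\ell_{t'}(\xi_j)=(t-t')^2(1/2-\alpha)$. For $t'<0$ we have $\ell_{t'}(\xi_j)\leqslant\ell_0(\xi_j)$. For $t=0$ and $t'\ne0$ we have $\ell_{t'}(\xi_j)\leqslant-1/2$. In all cases,

$$\ell_t(\xi_j)-\ell_{t'}(\xi_j)\geqslant1/2-\alpha\geqslant2\delta\qquad(t'\ne t).$$

Also, changing one sign of $\epsilon$ lowers $\sum_{i\ne j}\epsilon_iw_i$ by $2\delta$. It follows that $v^\theta$ violates $I(j,t,\epsilon)$ and satisfies every other inequality defining $P_\alpha$. The following inequalities are tight at $v^\theta$:

- $I(j,t,\epsilon')$, for each $\epsilon'$ with exactly one negative entry;
- $I(i,\theta_i-1,e)$ and $I(i,\theta_i,e)$, for each $i\ne j$.

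Since $g_j(\xi)\geqslant(r-1)\delta\geqslant2\delta$, every $s_i$ is at most $2n^2$, and (6) holds at $v^\theta$. By Proposition 2.2(i) and (3), the point $y^\theta=\pi(v^\theta)$ lies in $S^0$. Among the inequalities defining $Y_\alpha$, it violates only $I(j,t,\epsilon)$.

Consequently, a run of facet cuts must use every inequality $I(j,t,\epsilon)$. Take the one whose first use comes last, and let $S^k$ be the polytope just before that use. Then $S^k$ contains all of the points $y^\theta$ constructed for this inequality, and it satisfies all of the other inequalities $I(\cdot,\cdot,\cdot)$. The inequalities in the list above therefore define a face $\Phi_\theta$ of $S^k$ that contains $y^\theta$.

Let $\phi_i=w_i-\omega$ and $\psi_i=z_i-\alpha$. Subtracting the listed equations from one another shows that on $\Phi_\theta$ the functions $\tilde\phi_i$, $i\ne j$, are all equal, and that

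$$\tilde\phi_i=(2\theta_i-1)\tilde\psi_i\qquad(i\ne j).$$

The common value of the $\tilde\phi_i$ is nonzero at $y^\theta$, and hence at some vertex of $\Phi_\theta$. At this vertex the ratios $\tilde\phi_i/\tilde\psi_i$ determine $\theta$. The $n^{r-1}$ choices of $\theta$ thus give distinct vertices of $S^k$. □

THEOREM 4.2. *There is a run of supporting cuts for $Y_\alpha$ from the standard simplex that has $O(r2^rn^3)$ cuts and in which every polytope has at most $2^{O(r)}n^2$ vertices. In particular, $U\leqslant2^{O(r)}n^5$.*

*Proof.* Let $M=8n^2$. The run has three stages.

*Stage 1.* Insert the inequalities $y_i\leqslant3$, the inequality $\sum_jz_j\leqslant1$, and the inequalities $s_j\leqslant2n^2$.

*Stage 2.* For $j=1,\dots,r$, insert the inequalities $I(j,0,\epsilon)$ in lexicographic order of $\epsilon$.

*Stage 3.* For $j=1,\dots,r$, perform the rounds $\mu=1/M,2/M,\dots,1$. In round $\mu$, for each $t\ne0$ in turn, insert

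$$s_j+\mu\ell_t(\xi_j)+\sum_{i\ne j}\epsilon_iw_i\leqslant2n^2\tag{7}$$

for all $\epsilon$, in lexicographic order.

Inequality (7) is a convex combination of $I(j,t,\epsilon)$ and $I(j,0,\epsilon)$. The inequality $s_j\leqslant2n^2$ is the average of $I(j,0,\epsilon)$ and $I(j,0,-\epsilon)$. Both are therefore valid and admissible. They are tight, as is $I(j,0,\epsilon)$, at the point of $P_\alpha$ that has $s_j=2n^2$ and $\xi_j=(\omega\operatorname{sign}t,\alpha)$ and is zero in all other blocks. The remaining cuts of Stage 1 are clearly supporting. The rounds with $\mu=1$ complete the description of $Y_\alpha$, and the number of cuts is as stated.

The polytopes of Stage 1 have $O(r)$ facets and hence $2^{O(r)}$ vertices. The cuts of that stage imply (6). Every later polytope therefore has the form $Y(\mathcal A)$, with $P'=P(\mathcal A)$ bounded. By Proposition 2.2(ii), it suffices to count the vertices of $P'$. We do so by counting their sets of tight inequalities.

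An initial segment $E$ of the lexicographic order is a union of at most $r$ subcubes of $\{-1,1\}^{r-1}$. Suppose that (7) holds at a point for all $\epsilon\in E$, with $j$, $\mu$ and $t$ fixed. If a subcube contains a tight $\epsilon$, then its tight members are exactly the maximizers of $\sum_i\epsilon_iw_i$ in that subcube. Thus, given the signs of the $w_i$, there are at most $2^r$ possibilities for the set of tight $\epsilon\in E$. The same is true for $t=0$. In Stage 2, the rest of the tight set is determined by the signs of the $w_i$ and $O(r)$ further bits. That stage therefore has $2^{O(r)}$ vertices in each polytope.

In Stage 3, suppose that the current indices are $j$, $\mu$ and $t$. Then $P'$ is defined by $v\geqslant0$, by $\sum_iz_i\leqslant1$, by (7) for $\epsilon$ in an initial segment $E$, and by

$$s_i+h_i(\xi_i)+\sum_{l\ne i}|w_l|\leqslant2n^2,\qquad i=1,\dots,r.\tag{8}$$

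We regard (8) as the list of linear inequalities that it abbreviates. Here $h_i=h$ for $i<j$ and $h_i=0$ for $i>j$. The function $h_j$ is the maximum of $0$, of all $(\mu-1/M)\ell_{t'}$, and of the $\mu\ell_{t'}$ already treated in this round. The cuts of earlier rounds are implied by these.

Since $\ell_t\leqslant n^2$ on $D$, we have $\mu\ell_t\leqslant h_j+1/8$ there. If (7) is tight at a point of $P'$, comparison with (8) gives

$$\sum_{l\ne j}(|w_l|-\epsilon_lw_l)\leqslant1/8.$$

Hence, in every tight inequality (7),

$$\epsilon_l=\operatorname{sign}w_l\quad\text{whenever }|w_l|\geqslant\omega.\tag{9}$$

Let $v$ be a vertex of $P'$. For $i\ne j$, let $\tau_i$ be the cell containing $\xi_i$. Call a cell *outer* if it has positive dimension and lies in $\{|w|>\omega\}$. Only eight cells are not outer: the three of dimension 0, the half-axis, the two bounded segments of the boundary of $W$, and the two regions adjacent to the half-axis.

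We claim that at most one $\tau_i$, $i\ne j$, is outer. Suppose that $\tau_i$ and $\tau_{i'}$ both are. Then there is a nonzero displacement of $(\xi_i,\xi_{i'})$, parallel to $\tau_i\times\tau_{i'}$, that leaves $z_i+z_{i'}$ unchanged. It preserves the tight inequalities of $D$. Fix $l$, and consider the inequalities in (7) and (8) that involve $s_l$ and are tight at $v$. By (9) and the definition of a cell, their left-hand sides all change by the same amount under this displacement. If there are any such inequalities, then $s_l\geqslant n^2>0$, and we adjust $s_l$ so as to keep them tight. Otherwise we leave $s_l$ fixed. We obtain a line through $v$ on which every inequality tight at $v$ remains tight. This is impossible at a vertex, and the claim follows.

There are thus $2^{O(r)}n$ possibilities for $(\tau_i)_{i\ne j}$. The epigraph of $h_j$ is a polyhedron in $\Re^3$ with at most $4n+1$ facets, and so it has $O(n)$ faces. Hence there are $O(n)$ possibilities for the set of affine functions that attain the maximum $h_j(\xi_j)$. Given these data, the tight set at $v$ is determined by:

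- the sign of $w_j$, and which inequalities of $W$ are tight at $\xi_j$;
- whether $\sum_iz_i=1$;
- for each $i$, whether $s_i=0$ and whether (8) holds with equality;
- the set of tight $\epsilon\in E$.

These items allow $2^{O(r)}$ possibilities. Therefore $P'$ has at most $2^{O(r)}n^2$ vertices. □

COROLLARY 4.1. *For fixed $p=3r\geqslant12$, the polytopes $Y_\alpha$ have runs of supporting cuts from the standard simplex with $U=O(N^5)$, while all runs of facet cuts from that simplex have $U=\Omega(N^{p/3-1})$. For $n=2^r$ and growing $r$, the corresponding bounds are $N^{O(1)}$ and $N^{\Omega(\log N)}$.*

*Proof.* Combine Theorems 4.1 and 4.2 with Proposition 2.3. □

REMARK 4.1. For almost every interior point, Benson's algorithm makes only facet cuts, so that Theorem 4.1 applies to it. Indeed, runs of facet cuts from $S^0$ can generate only finitely many vertices. The interior points for which the segment to one of these vertices outside $Y$ meets a face of dimension at most $p-2$ lie in finitely many hyperplanes. The run of Theorem 4.2, by contrast, supports the same face of $Y_\alpha$ many times, which Benson's rule never does. That theorem concerns what supporting cuts can achieve. It does not assert that his rule will find such cuts.

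## 5. Conclusions

We have seen that the number of cuts can be a poor guide to the cost of outer approximation. Facet cuts minimize the number of iterations. Yet on some problems every order of them generates superpolynomially many vertices, while a longer sequence of redundant cuts generates only polynomially many.

We have also seen that this freedom has a limit. On other problems with small outcome polytopes, every sequence of valid cuts is expensive. The worst-case number of vertices generated by the best sequence is $N^{\Theta(\log N)}$, and for fixed $p\geqslant12$ divisible by 3 its exponent lies between $(p-3)/6$ and $\lfloor p/2\rfloor+1$. These bounds concern methods that compute the vertex set after each single cut. They say nothing about methods that avoid doing so, and they show that an output-polynomial algorithm for unrestricted $p$ would have to be of that kind.

Two questions remain open. The first is to close the gap between the constants $1/6$ and $1/2$ in the exponent. The second is whether the savings of Section 4 can be obtained by a practical rule that knows $Y$ only through the linear programs it solves.
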